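# Differentially Private Multiway Cuts for Many Terminal Sets: A Barrier at Three Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandra, Dinitz, Fan and Zou showed that edge-private multiway cut with a constant number of terminals has optimal additive error $\Theta(n/\epsilon)$. This is far below the $n^{1.5}/\epsilon$ incurred by perturbing every pair of vertices, but the terminals must be fixed in advance. For two terminals this restriction is known to be unnecessary. We prove that it is necessary for three, on weighted graphs and for purely additive error.

Fix $k\ge3$ and $\epsilon\le1$. Let $Q$ be any family of terminal sets of size $k$, and let $\sigma$ count the $(k-1)$-sets contained in a member of $Q$. Under pure privacy, and with no limit on running time, the optimal error for releasing a multiway cut for every member of $Q$ is
$$\Theta_k\Big(\frac n\epsilon\min\{\sigma,\sqrt{\sigma\log n}\}\Big)\ \text{ if }\sigma\le n^{0.99},\qquad \Theta_k\Big(\frac{n^{1.5}}\epsilon\Big)\ \text{ if }\sigma\ge n .$$
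Thus perturbing every pair is optimal even when two terminals are fixed and only the third varies. We give corresponding bounds for approximate privacy. We also show that releasing a minimum $j$-cut for every $j\le k$ requires additive error $\Omega(k^{1.5}/\epsilon)$ for large $k$, which is tight when $k=\Theta(n)$.

## 1 Introduction

One way to solve a cut problem privately is to add noise to every pair of vertices and optimize over the result. This solves all cut problems at once with additive error $O(n^{1.5}/\epsilon)$, which is optimal for releasing the values of all cuts [EKKL20, LUZ24]. A single good partition is much cheaper. The error is $\Theta(n/\epsilon)$ for min $s$-$t$ cut [DMN23].

Chandra, Dinitz, Fan and Zou [CDFZ26] ask when the whole input has to be perturbed. Their shifting mechanism perturbs only the pairs incident to the $k$ terminals. It solves the simplex embedding relaxation of multiway cut with additive error $O(nk\log k/\epsilon)$, and the solution is then rounded. They also show that $\Theta(n\log k/\epsilon)$ is the optimal error for multiway cut, and they obtain error $O(k\log n/\epsilon)$ for minimum $k$-cut on unweighted graphs.

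Each of these guarantees covers one terminal set or one value of $k$. An analyst who wants to compare several choices pays for each. With two terminals this can be avoided: the private Gomory–Hu tree of Aamand et al. [ACD+24] gives a min $s$-$t$ cut for *every* pair with error $\tilde O(n/\epsilon)$. This raises the following question.

> *Main Question: For which families of terminal sets can private multiway cut keep its near-linear error, and for which is it no cheaper than perturbing the whole graph?*

### 1.1 Our results

Throughout, $0<\epsilon\le1$ and errors are purely additive. The error of a release is the largest error among the partitions in it.

#### 1.1.1 Private multiway cut

A *workload* is a nonempty public family $Q$ of $k$-element vertex sets. Its *shadow* $\partial Q$ consists of the $(k-1)$-sets contained in some member of $Q$. Write
$$\sigma=|\partial Q|,\qquad \bar\sigma=\min\{\sigma,n\}.$$
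Our main result is a lower bound for every workload. We read $\ln(1/0)$ as $\infty$.

**Theorem 1.** *Fix $k\ge3$, let $n$ be sufficiently large, and let $0\le\delta\le10^{-6}\epsilon$. For every workload $Q$ and every $(\epsilon,\delta)$-DP algorithm, there is a graph with integer weights at most $n^{O(1)}/\epsilon$ on which, with probability at least $1/500$, the error is*
$$\Omega_k\Big(\frac n\epsilon\sqrt{\bar\sigma\cdot\min\{\bar\sigma,\ \ln(en/\bar\sigma),\ \ln(\epsilon/\delta)\}}\Big).$$
*This holds even if the algorithm may output simplex embeddings instead of partitions.*

The last sentence covers the relaxation solved by the shifting mechanism. The shadow also governs the upper bound, although $Q$ can be much larger than $\partial Q$.

**Theorem 2.** *For every $k\ge2$, workload $Q$ and $0\le\delta\le1/2$, there is an inefficient $(\epsilon,\delta)$-DP algorithm with expected error*
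$$O\Big(\frac n\epsilon\min\Big\{\sqrt n,\ \ln k\cdot\sqrt{\sigma\cdot\min\{\sigma,\ \ln n,\ \ln(1/\delta)\}}\Big\}\Big).$$

For fixed $k\ge3$ and $\delta\le10^{-6}\epsilon^2$, the two theorems match up to constants when $\sigma\le n^{0.99}$ or $\sigma\ge n$. In between they differ by a factor $O(\sqrt{\log n})$, which we leave open.

**Table 1.** Additive error for multiway cut under pure privacy.

| Terminal sets | Error | Reference |
|---|---|---|
| One pair | $\Theta(n/\epsilon)$ | [DMN23] |
| All pairs | $\tilde\Theta(n/\epsilon)$ | [ACD+24] |
| One triple | $\Theta(n/\epsilon)$ | [DMN23, CDFZ26] |
| All triples among $t$ vertices, $\sqrt{\log n}\le t\le n^{0.49}$ | $\Theta(nt\sqrt{\log n}/\epsilon)$ | Theorems 1, 2 |
| All triples among $t\ge2\sqrt n$ vertices | $\Theta(n^{1.5}/\epsilon)$ | Theorems 1, 2 |
| Two fixed terminals and any third | $\Theta(n^{1.5}/\epsilon)$ | Theorems 1, 2 |

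#### 1.1.2 Private minimum $k$-cut

The same barrier appears when the number of parts is not fixed in advance.

**Theorem 3.** *There are constants $k_0,C_0$ such that the following holds for $k_0\le k\le n$ and $0\le\delta\le10^{-6}\epsilon$. Suppose an $(\epsilon,\delta)$-DP algorithm outputs a $j$-cut for every $2\le j\le k$. Then on some weighted graph its error is $\Omega(k^{1.5}/\epsilon)$ with probability at least $1/500$. If $n\ge k^{C_0}/\epsilon$, the same holds for simple unweighted graphs.*

For $k=\Theta(n)$ this matches perturbing every pair (Fact 4), whereas the exponential mechanism finds any single $j$-cut with error $O(n\log n/\epsilon)$. On unweighted graphs, advanced composition of the $k$-cut algorithm of [CDFZ26] gives $\tilde O(k^{1.5}/\epsilon)$ under approximate privacy. So the exponent $1.5$ is correct there too.

The restriction to purely additive error matters. Under approximate privacy, an arbitrarily small constant multiplicative slack allows all cuts to be released with additive error $\tilde O(n)$ [EKK+26, LM26]. Our lower bounds do not apply to such mixed guarantees. Appendix A discusses further work and the origin of our tools.

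## 2 Preliminaries

A graph on $V=[n]$ is a vector $w\in\mathbb R_{\ge0}^N$, where $N=\binom n2$. We assume $n\ge9$. Two graphs are *neighboring* if they differ in one coordinate, by at most one. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(w)\in S]\le e^\epsilon\Pr[\mathcal A(w')\in S]+\delta$ for all neighbors $w,w'$ and events $S$. For inputs at most $t$ steps apart, this gives *group privacy*:
$$\Pr[\mathcal A(w)\in S]\le e^{t\epsilon}\big(\Pr[\mathcal A(w')\in S]+t\delta\big).$$
The adaptive composition of $t$ algorithms that are $(\epsilon_0,0)$-DP is $(t\epsilon_0,0)$-DP. For every $\delta>0$ it is also $(\sqrt{2t\ln(1/\delta)}\,\epsilon_0+t\epsilon_0(e^{\epsilon_0}-1),\delta)$-DP [DRV10].

For a partition or labeling $\pi$ of $V$ and any $z\in\mathbb R^N$, let $z(\pi)$ be the sum of $z$ over the pairs split by $\pi$. A *$j$-cut* is a partition into $j$ nonempty parts. A labeling $\pi:V\to\{0,\dots,k-1\}$ *separates* a $k$-set $T$ if it is injective on $T$. These labelings are the multiway cuts for $T$. The error of a solution is its cost minus the least cost of a feasible partition.

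A *simplex embedding* for $T$ assigns each vertex $v$ a probability vector $\phi_v$ on the $k$ labels, with the terminals at distinct unit vectors. Its cost is
$$w(\phi)=\sum_{\{u,v\}}w_{uv}\,d(\phi_u,\phi_v),\qquad d(p,q)=\tfrac12\|p-q\|_1 .$$
We identify a label $\alpha$ with its unit vector. Then labelings are embeddings, and $d(p,\alpha)=1-p(\alpha)$. We measure the error of an embedding against the best partition. Measuring it against the best embedding can only increase it.

**Fact 4.** *Let $Z$ have independent $\mathrm{Lap}(1/\epsilon)$ coordinates. Then $w+Z$ is $(\epsilon,0)$-DP. Optimizing over $w+Z$ solves all partition problems simultaneously with expected error $O(n^{1.5}/\epsilon)$.*

*Proof.* Privacy is that of the Laplace mechanism. Bernstein's inequality and a union bound give $\mathbb E\max_\pi|Z(\pi)|=O(n^{1.5}/\epsilon)$ over bipartitions $\pi$. For a general partition, $Z(\pi)$ is twice the expected value of the bipartition that sends each part to a random side. So the same bound holds over all partitions, and the error is at most $2\max_\pi|Z(\pi)|$. ∎

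## 3 The Sign Problem and Its Analysis

A partition reveals which side each vertex is on, but no cut values. Both lower bounds therefore start from a problem in which only the signs of linear queries are requested.

### 3.1 Problem formalization

Fix $A\in\{\pm1\}^{m\times D}$. The input is $x\in\mathbb Z^D$, and inputs at $\ell_1$ distance one are neighboring. The output is $y\in[-1,1]^m$. Put $\operatorname{loss}(b,y)=(|b|-yb)/2$ for scalars $b,y$, and define the *regret*
$$R(x,y)=\frac1m\sum_{\tau=1}^m\operatorname{loss}\big((Ax)_\tau,y_\tau\big)=\frac{\|Ax\|_1-\langle y,Ax\rangle}{2m}.$$

Let $\mu$ be a distribution on inputs. Call $(A,\mu)$ *$\rho$-hard for $(\epsilon,\delta)$* if:

- $R(x,y)\le\rho$ for all $y$ and all $x$ in the support of $\mu$;
- every $(\epsilon,\delta)$-DP algorithm has expected regret at least $\rho/250$ on $x\sim\mu$.

### 3.2 A lower bound for the sign problem

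**Lemma 5.** *Let $0<\epsilon\le2$, $\lambda\ge2$ and $\delta\le\epsilon e^{-3\lambda}/256$. In each of the following cases there is a $\rho$-hard pair supported on inputs with $\|x\|_1\le2m/\epsilon$:*

*(a) any integer $m\ge640\lambda$, with $D\le13e^{2\lambda}m$ and $\rho\ge\sqrt{m\lambda}/(36\epsilon)$;*

*(b) $m=D=1$, with $\rho\ge1/\epsilon$.*

*Proof.* Unbiased rounding of $y$ preserves privacy and expected regret. So for the lower bound on regret we may assume $y\in\{\pm1\}^m$.

(a) Set
$$r=\lfloor m/(640\lambda)\rfloor,\quad h=\lceil2^{13}e^{2\lambda}\rceil,\quad D=rh,\quad a=\lfloor\lambda/\epsilon\rfloor,\quad \rho=2a\sqrt r .$$
The bounds on $D$ and $\rho$ follow from $h\le2^{14}e^{2\lambda}$ and from $\lfloor t\rfloor\ge t/2$ for $t\ge1$.

*The matrix.* We choose $A$ so that
$$\sum_{c\in J}|(A^\top y)_c|\le2m\sqrt{|J|}\qquad\text{for all }y\in\{\pm1\}^m\text{ and }|J|\le64r.\tag{1}$$
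Take $A$ uniformly at random. Fix $y$, a nonempty $J$, and a sign for each column in $J$. The signed sum consists of $m|J|$ independent signs. By Hoeffding's inequality it exceeds $2m\sqrt{|J|}$ with probability at most $e^{-2m}$. The number of signed sets $J$ is at most
$$(2eD/64r)^{64r}=(eh/32)^{64r}\le e^{640\lambda r}\le e^m.$$
Since $2^me^me^{-2m}<1$, some $A$ satisfies (1).

*The distribution.* Split the columns into blocks $B_1,\dots,B_r$ of size $h$. Independently in each block, pick a uniform column $c_i$ and set $x_{c_i}=\pm a$ with a uniform sign. All other entries are zero, so $\|x\|_1=ar\le2m/\epsilon$. By (1), $\|Ax\|_1\le2am\sqrt r$, which gives $R\le\rho$. Khintchine's inequality with its optimal constant [Sza76] gives
$$\mathbb E\|Ax\|_1\ge am\sqrt{r/2}.\tag{2}$$

*The correlation of a private output.* Let $y=\mathcal A(x)$. Let $J(y)$ be the $64r$ columns with the largest $|(A^\top y)_c|$, with ties broken by index. By (1), every other column has $|(A^\top y)_c|\le m/(4\sqrt r)$. Let $X$ count the indices $i$ with $c_i\in J(y)$. Applying (1) to these $X$ columns,
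$$\langle y,Ax\rangle\le a\big(m\sqrt r/4+2m\sqrt X\big).\tag{3}$$

Form $x^{(i)}$ from $x$ by resampling block $i$. It has law $\mu$, is independent of $c_i$, and lies within distance $2a$ of $x$. Group privacy gives
$$\Pr[c_i\in J(y)]\le e^{2\lambda}\big(\Pr[c_i\in J(\mathcal A(x^{(i)}))]+2a\delta\big)=e^{2\lambda}\Big(\frac{\mathbb E|J(y)\cap B_i|}{h}+2a\delta\Big).$$
Summing over $i$ yields $\mathbb EX\le re^{2\lambda}(64/h+2a\delta)\le r/64$. By (3) and Jensen's inequality, $\mathbb E\langle y,Ax\rangle\le am\sqrt r/2$. Together with (2), this gives $\mathbb ER\ge a\sqrt r/10=\rho/20$.

(b) Let $A=(1)$, let $\rho=a=\lfloor2/\epsilon\rfloor$, and take $x=\pm a$ uniformly. Let $p_\pm$ be the probability of the wrong sign on input $\pm a$. Group privacy gives
$$1-p_+\le e^4(p_-+2a\delta)\le e^4p_-+1/2.$$
Hence $\mathbb ER=a(p_++p_-)/2\ge a/(4e^4)\ge\rho/250$. ∎

### 3.3 From signs to graphs

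Consider $m$ minimization tasks on graphs and a finite set $U$. An *encoding* of $(A,\mu)$ consists of a graph $G_x$ for each $x=(x_u)_{u\in U}\in(\mathbb Z^D)^U$ and a decoding rule. The rule does not depend on $x$, and it maps a solution of task $\tau$ to numbers $y_{u,\tau}\in[-1,1]$. We require two properties.

- **(E1)** Changing one entry of one $x_u$ by one moves $G_x$ by at most two neighboring steps.
- **(E2)** If every $x_u$ is in the support of $\mu$, each solution of task $\tau$ has error at least $\sum_{u\in U}\operatorname{loss}((Ax_u)_\tau,y_{u,\tau})$ on $G_x$.

**Lemma 6.** *Suppose $(A,\mu)$ is $\rho$-hard for $(2\epsilon,4\delta)$ and has an encoding. Then every $(\epsilon,\delta)$-DP algorithm for the $m$ tasks has, on some $G_x$ with all $x_u$ in the support of $\mu$, error at least $|U|\rho/500$ with probability at least $1/500$.*

*Proof.* Draw the $x_u$ independently from $\mu$. Fix $u$ and treat the other inputs as internal randomness. By (E1), the map $x_u\mapsto y_u=(y_{u,\tau})_\tau$ is $(2\epsilon,(1+e^\epsilon)\delta)$-DP, and $1+e^\epsilon\le4$. Therefore
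$$Y=\frac1{|U|\rho}\sum_uR(x_u,y_u)$$
lies in $[0,1]$ and has mean at least $1/250$. It follows that $\Pr[Y\ge1/500]\ge1/500$. The largest error over the tasks is at least the average error, which is at least $|U|\rho Y$ by (E2). Averaging over $x$ gives the required graph. ∎

## 4 Private Multiway Cut for a Workload

### 4.1 Technical overview

For the upper bound, we repeatedly choose a cheap labeling that separates some unanswered terminal set. A parity argument shows that $\sigma$ choices suffice. Under pure privacy, composition would cost a factor $\sigma$. We reduce this to $\sqrt{\sigma\log n}$ by modifying the distribution of the entire sequence of choices.

For the lower bound, we build a graph whose optimal cut computes a function of the terminal set. A weighted tree records $k-1$ of the terminals, which is why the shadow appears. Lighter layers then act as gates, each vertex taking the label to which it is most heavily attached. With two labels such gates are monotone. With three labels they can negate, so they can write any row of a matrix $A$ onto a set of vertices. Each of $\Omega(n)$ further vertices must then solve its own copy of the sign problem.

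### 4.2 The algorithm

The first procedure is defined for all real weight vectors.

> **Algorithm 1: Greedy covering**
>
> 1. **Input:** $z\in\mathbb R^N$ and $\eta>0$. Let $Q_1=Q$.
> 2. For $i=1,2,\dots$, while $Q_i\ne\varnothing$:
>    - Let $\mathcal P_i$ be the set of labelings that separate some member of $Q_i$.
>    - Sample $\pi_i\in\mathcal P_i$ with probability proportional to $e^{-\eta z(\pi_i)}$.
>    - Obtain $Q_{i+1}$ by deleting the sets separated by $\pi_i$.
> 3. **Output:** the transcript $o=(\pi_1,\pi_2,\dots)$. Each $T\in Q$ is answered by the first labeling that separates it.

Let $p_z(o)$ be the probability of the transcript $o$. The set of possible transcripts is finite and does not depend on $z$.

> **Algorithm 2: Greedy covering with pure DP**
>
> 1. **Input:** a graph $w$. Let $\eta=\epsilon/\sqrt{32\sigma\ln n}$.
> 2. For each transcript, let $q_w(o)=\sup_{z\in\mathbb R^N}e^{-\epsilon\|z-w\|_1/2}\,p_z(o)$.
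> 3. **Output:** $o$ with probability proportional to $q_w(o)$.

### 4.3 Analysis: Proof of Theorem 2

**Lemma 7.** *Every transcript has length at most $\sigma$.*

*Proof.* We work in $\mathbb F_2^{\partial Q}$. For $T\in Q$, let $\chi_T$ indicate the $(k-1)$-subsets of $T$. For a labeling $\pi$, let $\psi_\pi$ indicate the $(k-1)$-sets whose labels are exactly $1,\dots,k-1$. A separated set $T$ has one such subset. Any other $T$ has zero or two. Thus $\langle\chi_T,\psi_\pi\rangle=1$ if and only if $\pi$ separates $T$.

Choose $T_i\in Q_i$ separated by $\pi_i$. No earlier labeling separates $T_i$, so the matrix $(\langle\chi_{T_i},\psi_{\pi_j}\rangle)_{i,j}$ is triangular with unit diagonal. The vectors $\chi_{T_i}$ are therefore linearly independent in a space of dimension $\sigma$. ∎

#### 4.3.1 Privacy analysis

Each step of Algorithm 1 is an exponential mechanism [MT07] and is $(2\eta,0)$-DP. By Lemma 7 and composition, Algorithm 1 is $(\epsilon,0)$-DP for $\eta=\epsilon/(2\sigma)$. For $0<\delta\le1/2$, it is $(\epsilon,\delta)$-DP for $\eta=\epsilon/(8\sqrt{\sigma\ln(1/\delta)})$.

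For neighbors $w,w'$, the triangle inequality shows that $q_w(o)$ and $q_{w'}(o)$ are within a factor $e^{\epsilon/2}$. So are their sums over $o$. Hence Algorithm 2 is $(\epsilon,0)$-DP.

#### 4.3.2 Utility analysis

Define
$$\operatorname{gap}_z(o)=\max_i\Big(z(\pi_i)-\min_{\pi\in\mathcal P_i}z(\pi)\Big).$$
If $\pi_i$ answers $T$, then the optimal labeling for $T$ belongs to $\mathcal P_i$. So the error on $w$ is at most $\operatorname{gap}_w(o)$. A union bound over steps and labelings gives, for all real $t$,
$$\Pr_{o\sim p_z}[\operatorname{gap}_z(o)>t]\le\sigma k^ne^{-\eta t}.\tag{4}$$
Since $\sigma\le2^n$, Algorithm 1 has expected error $O(n\ln k/\eta)$. The next lemma gives the same bound for Algorithm 2.

**Lemma 8.** *If $\sigma\ge\ln n$, the output of Algorithm 2 satisfies $\Pr[\operatorname{gap}_w(o)>t]\le n^4\sigma k^ne^{-\eta t}$.*

*Proof.* Put $\kappa=8\ln n/\epsilon$, so that $\sigma\eta^2\kappa^2/2=\ln n$. Let $\Xi_j$ be the set of sums of $j$ vectors, each of which is zero or $\pm\kappa$ times a coordinate vector. Then $|\Xi_j|\le(2N+1)^j\le n^{2j}$.

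Fix a transcript $o$ and a vector $v$ with $\|v\|_1\le j\kappa$. Let $\xi\in\Xi_j$ be a sum of $j$ independent vectors. Each equals $\kappa\operatorname{sign}(v_e)\mathbf 1_e$ with probability $|v_e|/(j\kappa)$ for each pair $e$, and is zero otherwise. Then $\mathbb E\xi=v$. Each summand contributes a value in $[-\kappa,\kappa]$ to $\xi(\pi)$, so Hoeffding's lemma gives
$$\mathbb E\,e^{-\eta\xi(\pi)}\le e^{-\eta v(\pi)+j\eta^2\kappa^2/2}\qquad\text{for every }\pi .$$

Write $S_i(z)=\sum_{\pi\in\mathcal P_i}e^{-\eta z(\pi)}$. By Jensen's inequality,
$$\mathbb E\ln S_i(w+\xi)\le\ln S_i(w+v)+j\eta^2\kappa^2/2.$$
The sum $\ln p_z(o)=\sum_i(-\eta z(\pi_i)-\ln S_i(z))$ has at most $\sigma$ terms. Therefore $\mathbb E\ln p_{w+\xi}(o)\ge\ln p_{w+v}(o)-j\ln n$, and so
$$p_{w+v}(o)\le n^j\sum_{\xi\in\Xi_j}p_{w+\xi}(o).$$
If also $\|v\|_1\ge(j-1)\kappa$, then $e^{-\epsilon\|v\|_1/2}\le n^{4-4j}$. Taking the supremum over $v$,
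$$q_w(o)\le\sum_{j\ge1}n^{4-3j}\sum_{\xi\in\Xi_j}p_{w+\xi}(o).$$

For $\xi\in\Xi_j$ we have $\operatorname{gap}_w\le\operatorname{gap}_{w+\xi}+j\kappa$. The normalizing constant is at least one, because $q_w\ge p_w$. By (4),
$$\Pr[\operatorname{gap}_w(o)>t]\le n^4\sigma k^ne^{-\eta t}\sum_{j\ge1}(e^{\eta\kappa}/n)^j .$$
The last sum is at most one, since $\eta\kappa=\sqrt{2\ln n/\sigma}\le\sqrt2$ and $n\ge9$. ∎

Theorem 2 follows by taking the best of Fact 4, the two settings of Algorithm 1, and Algorithm 2. The last is needed only when $\sigma\ge\ln n$.

### 4.4 Information-theoretic lower bound: Proof of Theorem 1

We first extract a well-structured part of the workload. Let $L=\lfloor n/(2k)\rfloor$.

**Lemma 9.** *There are disjoint sets $V_0,\dots,V_{k-1}$ of size $L$ and at least $(4k)^{-k}\sigma$ members $T$ of $Q$ such that each has one vertex in every $V_j$, and the sets $T\setminus V_0$ are distinct.*

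*Proof.* For each $F\in\partial Q$, fix an ordering $v_1,\dots,v_{k-1}$ of $F$ and a vertex $v_0$ with $F\cup\{v_0\}\in Q$. Choose the disjoint sets uniformly at random. The probability that $v_j\in V_j$ for all $j$ is at least $(L/n)^k\ge(4k)^{-k}$. Some choice attains the expected number of such $F$. ∎

Let $T_1,\dots,T_m$ be some of these members. In a solution for $T_\tau$, label $j$ denotes the label of the terminal in $V_j$.

Let $H$ be a graph with integer weights, and let $\pi_\tau$ be a labeling of its vertices that is feasible for $T_\tau$. We say that $H$ *forces* $\pi_1,\dots,\pi_m$ if every embedding $\phi$ for $T_\tau$ satisfies
$$H(\phi)\ge H(\pi_\tau)+\max_{v\in V(H)}d(\phi_v,\pi_\tau(v)).\tag{5}$$

**The tree.** Pick $s_0\in V_0$ and join it to the rest of $V_0$ by a star with edges of weight $kL$. For $1\le j<k$, list $V_j$ as $p_{j,1},\dots,p_{j,L}$ and put $p_{j,L+1}=s_0$. Join $p_{j,i}$ to $p_{j,i+1}$ with weight $i$. We call this path *leg $j$*.

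Let $i_j(\tau)$ be the position of the terminal of $T_\tau$ on leg $j$. By Lemma 9, these positions determine $\tau$. Define $\pi_\tau(p_{j,i})=j$ for $i\le i_j(\tau)$, and give all other tree vertices label $0$. Put $s_j=p_{j,1}$ for $j\ge1$. Then each *anchor* $s_j$, $0\le j<k$, has label $j$ for every $\tau$.

**Lemma 10.** *The tree forces $\pi_1,\dots,\pi_m$.*

*Proof.* Fix $\tau$ and $\phi$, and write $i_j=i_j(\tau)$. Let $d_{j,i}$ be the length under $\phi$ of edge $i$ on leg $j$. Let $g$ be the distance from $s_0$ to the terminal in $V_0$. The triangle inequality gives $\sum_{i\ge i_j}d_{j,i}\ge1-g$. Hence leg $j$ costs
$$\sum_ii\,d_{j,i}\ \ge\ i_j\sum_{i\ge i_j}d_{j,i}+\sum_{i\ne i_j}d_{j,i}\ \ge\ i_j-Lg+\sum_{i\ne i_j}d_{j,i}.$$
The star costs at least $(k-1)Lg$ plus the total length of its edges. The labeling $\pi_\tau$ costs $\sum_ji_j$. So the excess cost of $\phi$ is at least the total length of the edges that $\pi_\tau$ leaves uncut. Every vertex is joined to the terminal of its label by such edges, which proves (5). ∎

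**Gates.** Take distinct labels $\alpha,\beta$, a set $I$ of existing vertices, and an integer $\theta\ge1$. A new vertex $\mathsf{Gate}(\alpha,\beta;I,\theta)$ has the following edges, with parallel weights added:

- weight $2$ to each vertex of $I$;
- weight $2|I|+1$ to $s_\alpha$;
- weight $2|I|+2\theta$ to $s_\beta$.

Let $n_\gamma$ count the vertices of $I$ with label $\gamma$ under $\pi_\tau$. Extend $\pi_\tau$ by giving the gate label $\alpha$ if $n_\alpha-n_\beta\ge\theta$, and label $\beta$ otherwise.

**Lemma 11.** *Suppose $H$ forces $\pi_1,\dots,\pi_m$. Add gates whose inputs lie in $V(H)$ and whose edges have total weight $B$, and multiply the old weights by $B+1$. The resulting graph forces the extended labelings.*

*Proof.* Let $\Delta$ be the maximum in (5) over the old vertices. Move all old vertices to their labels under $\pi_\tau$. This saves at least $(B+1)\Delta-B\Delta=\Delta$.

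A gate $v$ is now attached to label $\alpha$ with weight $2|I|+1+2n_\alpha$, and to label $\beta$ with weight $2|I|+2\theta+2n_\beta$. Its weight to any other label is at most $2|I|$. Thus $\pi_\tau(v)$ is its heaviest label, by a margin of at least one. The cost of its edges is affine in $\phi_v$, so moving $v$ to this label saves at least $d(\phi_v,\pi_\tau(v))$. The new gates are pairwise nonadjacent, so these savings add. ∎

The next lemma is where we use $k\ge3$.

**Lemma 12.** *For every $A\in\{\pm1\}^{m\times D}$, the tree can be extended by at most $2km+2D$ gates, in four layers, with the following property. For each column $c$ and sign $s$ there is a gate $b_c^s$ whose forced label under $T_\tau$ is $0$ if $A_{\tau c}=s$, and $2$ otherwise.*

*Proof.* For each $\nu\in[m]$ and $1\le j<k$, write $i=i_j(\nu)$ and choose $\beta\in\{1,2\}\setminus\{j\}$. The first two layers contain, respectively,
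$$f_{\nu,j}=\mathsf{Gate}(j,\beta;\{p_{j,i}\},1),\qquad g_{\nu,j}=\mathsf{Gate}(\beta,0;\{f_{\nu,j}\},1).$$
If $i_j(\tau)\ge i$, the labels of $(p_{j,i},f_{\nu,j},g_{\nu,j})$ are $(j,j,0)$. Otherwise they are $(0,\beta,\beta)$. So $g_{\nu,j}$ has label $0$ exactly when $i_j(\tau)\ge i$. Also, $p_{j,i+1}$ has label $0$ exactly when $i_j(\tau)\le i$.

Let $I_\nu$ consist of $g_{\nu,j}$ and $p_{j,i_j(\nu)+1}$ for all $j$. Every vertex of $I_\nu$ has label $0$ if and only if $\tau=\nu$. The third layer contains
$$e_\nu=\mathsf{Gate}(0,1;I_\nu,|I_\nu|),$$
which has label $0$ if $\tau=\nu$ and label $1$ otherwise. The fourth layer contains
$$b_c^s=\mathsf{Gate}(0,2;\{e_\nu:A_{\nu c}=s\},1).$$
None of its inputs has label $2$, and one has label $0$ exactly when $A_{\tau c}=s$. Apply Lemma 11 to each layer in turn. ∎

*Proof of Theorem 1.* **Parameters.** Let $c_k=(4k)^{-k}/10$ and $m=\lfloor c_k\bar\sigma\rfloor$. If $m\ge1280$, put
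$$\lambda=\min\Big\{\frac m{640},\ \ 2+\frac12\ln\frac n{\bar\sigma},\ \ \frac13\ln\frac{\epsilon}{512\delta}\Big\}\ge2,$$
and apply Lemma 5(a) with privacy parameters $(2\epsilon,4\delta)$. We obtain a $\rho$-hard pair $(A,\mu)$ with $D\le710c_kn$ and
$$\rho=\Omega_k\Big(\frac1\epsilon\sqrt{\bar\sigma\cdot\min\{\bar\sigma,\ \ln(en/\bar\sigma),\ \ln(\epsilon/\delta)\}}\Big).$$
If $m<1280$, then $\bar\sigma=O_k(1)$. We reset $m=1$, and Lemma 5(b) with $\lambda=2$ gives the same bound on $\rho$.

In both cases Lemma 9 supplies $m$ terminal sets, and $2km+2D\le n/4$. The graph $H$ of Lemma 12 therefore has at most $3n/4$ vertices. Its weights are $n^{O(1)}$, since there are four layers. Let $U$ be the set of remaining vertices, so $|U|\ge n/4$.

**The encoding.** For each nonzero entry $x_{u,c}$ with sign $s$, join $u$ to $b_c^s$ with weight $|x_{u,c}|$. Call this graph $P_x$. Let $B=O(nm/\epsilon)$ be an integer bounding its total weight when all $x_u$ are in the support of $\mu$. Set
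$$G_x=B\cdot H+P_x .$$
Decode an embedding $\phi$ for $T_\tau$ as $y_{u,\tau}=2\phi_u(0)-1$. Property (E1) is immediate.

For (E2), move the vertices of $H$ to their forced labels. If the largest movement is $\Delta$, this saves at least $B\Delta$ on $B\cdot H$ and costs at most $B\Delta$ on $P_x$. Each $u\in U$ is now attached only to labels $0$ and $2$, with weights satisfying $W_0-W_2=(Ax_u)_\tau$. Moving $u$ to the heavier of these labels saves at least
$$\max\{W_0,W_2\}-W_0\phi_u(0)-W_2(1-\phi_u(0))=\operatorname{loss}\big((Ax_u)_\tau,y_{u,\tau}\big).$$
After all these moves we have a feasible partition, which proves (E2). Lemma 6 completes the proof. ∎

## 5 Private Minimum $j$-Cut for All $j\le k$

### 5.1 Technical overview

The gates of Section 4.4 do not work without terminals, because a minimum $j$-cut would simply cut off the light vertices. Instead we make all parts but one singletons. The value of $j$ then fixes the size of the large part, and adding a constant to all edge weights shifts all such solutions equally. This allows us to simulate negative weights, and hence any quadratic objective. We choose the objective so that $j$ selects a row of $A$.

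### 5.2 Lower bound: Proof of Theorem 3

We identify subsets of a set $W$ with their indicator vectors.

**Lemma 13.** *Let $\Phi$ be a multilinear polynomial of degree at most two on $\{0,1\}^W$, with integer coefficients bounded in absolute value by an integer $C\ge1$. There is a graph on $W\cup\{v_0\}$ with nonnegative integer weights $O(C|W|^2)$ and the following property. For $1\le\ell<|W|$, its minimum $(|W|+1-\ell)$-cuts are exactly the partitions into $\{v_0\}\cup S$ and singletons, where $S$ minimizes $\Phi$ among sets of size $\ell$.*

*Proof.* Write $\Phi(S)=\Phi(\varnothing)+\sum_{v\in S}\alpha_v+\sum_{\{u,v\}\subseteq S}\beta_{uv}$, and let $M=C(|W|+1)^2$. Give the edge $\{u,v\}$ weight $C-\beta_{uv}$ and the edge $\{v_0,v\}$ weight $M+C-\alpha_v$. A minimum cut maximizes the uncut weight.

In a partition into $|W|+1-\ell$ parts, the part of $v_0$ contains a set $S$ of at most $\ell$ other vertices. Equality holds exactly when all other parts are singletons. In that case the uncut weight is
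$$\ell M+C\binom{\ell+1}2-\Phi(S)+\Phi(\varnothing)\ \ge\ \ell M.$$
Otherwise it is at most $(\ell-1)M+2C\binom{|W|+1}2<\ell M$. ∎

*Proof of Theorem 3.* Apply Lemma 5(a) with privacy parameters $(2\epsilon,4\delta)$, $\lambda=2$ and $m=\lfloor k/3000\rfloor$. This gives $D\le710m$ and $\rho=\Omega(\sqrt k/\epsilon)$. Let $|U|=\lfloor k/5\rfloor$.

**The objective.** Let $W$ consist of Boolean variables $t_1,\dots,t_m$, a pair $b_c^\pm$ for each column $c$, and a pair $u^\pm$ for each $u\in U$. Then $|W|+1\le k$. With the convention $t_{m+1}=0$, define
$$\Phi=(1-t_1)+\sum_{\tau<m}t_{\tau+1}(1-t_\tau)+\sum_{c,s}\Big(b_c^s-\sum_{\tau:A_{\tau c}=s}(t_\tau-t_{\tau+1})\Big)^2+\sum_{u\in U}(u^++u^--1)^2 .$$
On Boolean inputs this equals a multilinear quadratic with integer coefficients of size $k^{O(1)}$. Every term is nonnegative. We have $\Phi=0$ exactly when, for some $\tau\in[m]$:

- $t_i=1$ if and only if $i\le\tau$;
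- $b_c^s=1$ if and only if $A_{\tau c}=s$;
- exactly one of $u^+,u^-$ equals one, for each $u$.

Such a set has size $\ell_\tau=\tau+D+|U|$. These zeros are therefore exactly the minimizers of size $\ell_\tau$. Let $H$ be the graph given by Lemma 13. Task $\tau$ is minimum $j_\tau$-cut, where $j_\tau=|W|+1-\ell_\tau\in[2,k]$.

**The encoding.** For each nonzero entry $x_{u,c}$ with sign $s$, let $P_x$ contain the edges $\{u^+,b_c^s\}$ and $\{u^-,b_c^{-s}\}$, each of weight $|x_{u,c}|$. Let $B=O(k^2/\epsilon)$ be an integer bounding the total weight of $P_x$ when all $x_u$ are in the support of $\mu$. Set $G_x=2B\cdot H+P_x$. Decode $y_{u,\tau}=1$ if $u^+$ is in the part of $v_0$, and $y_{u,\tau}=-1$ otherwise. Property (E1) holds.

For (E2), first suppose that a $j_\tau$-cut is not optimal in $H$. Its error on $G_x$ is at least $2B-B=B$, and $B\ge\sum_u|(Ax_u)_\tau|$ bounds the total loss.

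Now suppose it is optimal in $H$. For each $u$, exactly one of $u^\pm$ lies with $v_0$, and swapping the two preserves optimality in $H$. Keeping $u^+$ rather than $u^-$ with $v_0$ increases the uncut weight of $P_x$ by exactly $(Ax_u)_\tau$. Making the better choice for every $u$ saves the total loss. This proves (E2).

Lemma 6 now gives error $|U|\rho/500=\Omega(k^{1.5}/\epsilon)$ on graphs with $|W|+1$ vertices.

**Passing to $n$ vertices.** Let $K=k^{O(1)}/\epsilon$ be an integer exceeding the total weight of every hard instance. We replace vertices by clusters in one of two ways.

- For weighted graphs, join all spare vertices to $v_0$ with weight $K$. Together with $v_0$ they form one cluster.
- For unweighted graphs with $n\ge k(K+1)$, replace every vertex by a clique on at least $K+1$ vertices. Replace an edge of weight $a$ by the first $\min\{a,K\}$ edges of a fixed matching between the two cliques.

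Both maps preserve neighboring steps between integer graphs. A partition that splits a cluster costs at least $K$, which is more than any partition of a hard instance. Hence the optima are unchanged, and an output that splits a cluster can be replaced by a fixed $j_\tau$-cut without increasing its cost. A private algorithm on $n$ vertices thus gives one with no larger error on the hard instances. ∎

## Appendix A: Additional Related Work

**Private cuts.** The lower bounds of [EKKL20, LUZ24] concern the values of exponentially many cuts. They do not apply to polynomially many optimal partitions, as the case $k=2$ shows. To our knowledge, the best previous lower bound for any multiway cut workload was the single-set bound $\Omega(n\log k/\epsilon)$ of [CDFZ26]. For minimum $j$-cuts it was their $\Omega(k\log n/\epsilon)$ for $k\lesssim\sqrt n$. All-pairs min cut *values* can be released with error $\tilde O(\sqrt n/\epsilon)$ under approximate privacy [ACD+26]. Fan and Zou [FZ26] prove an $\Omega(n\log n/\epsilon)$ bound for releasing a correlation clustering.

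**Lower bound tools.** The rate in Lemma 5 is familiar from numerical linear queries [HT10, SU16]. We need it for signs and in a distributional form. The step that places a resampled column on a short list is close to the witness-recovery argument of [FZ26]. Summing a separate loss for each vertex follows [DMN23, CDFZ26]. The observation that a third terminal permits non-submodular gadgets goes back to the NP-hardness proof of Dahlhaus et al. [DJP+94].

**Upper bound tools.** Hassin [Has88] and Chitnis, Kamma and Krauthgamer [CKK16] use rank arguments to bound the number of distinct multiway cut values by $O_k(n^{k-1})$. Lemma 7 adapts this idea to a workload, using the parity count from Sperner's lemma.

Distance-penalized envelopes of output distributions appear in [BCSZ18], and the sparsification in Lemma 8 is Maurey's empirical method. As we recall it, Fitzsimons [Fit26] combines these two tools for purely private query release. We claim no novelty for that combination, and we prove the version used here in full.

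## References

- [ACD+24] A. Aamand, J. Y. Chen, M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka, S. Silwal, Y. Xu. Differentially private Gomory–Hu trees. arXiv, 2024.
- [ACD+26] A. Aamand, J. Y. Chen, M. Dalirrooyfard, S. Mitrović, S. Silwal, Y. Xu. Differentially private all-pairs min cut values. arXiv:2611.08650.
- [BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv, 2018.
- [CDFZ26] R. Chandra, M. Dinitz, C. Fan, Z. Zou. Differentially private algorithms for graph cuts: a shifting mechanism approach and more. SODA 2026. arXiv:2407.06911.
- [CKK16] R. Chitnis, L. Kamma, R. Krauthgamer. Tight bounds for Gomory–Hu-like cut counting. WG 2016.
- [DJP+94] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. SIAM J. Comput., 1994.
- [DMN23] M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka. Nearly tight bounds for differentially private min $s$-$t$ and multiway cut. NeurIPS 2023. arXiv:2312.16370.
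- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [EKKL20] M. Eliáš, M. Kapralov, J. Kulkarni, Y. T. Lee. Differentially private release of synthetic graphs. SODA 2020.
- [EKK+26] M. Eliáš et al. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026. Cited from memory.
- [FZ26] C. Fan, Z. Zou. The hardness of private release via witness recovery. arXiv:2612.44335.
- [Has88] R. Hassin. Solution bases of multiterminal cut problems. Math. Oper. Res., 1988.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [LM26] C. Liu, B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.
- [LUZ24] J. Liu, J. Upadhyay, Z. Zou. Optimal bounds on private graph approximation. SODA 2024. arXiv:2309.17330.
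- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- [Sza76] S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.
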